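# Subspace Inequalities for the Capacitated Facility Location Problem: Approximate Separation of a Family that Dominates All Submodular Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Capacitated Facility Location Problem, facilities of limited capacity must be opened so as to serve a total demand $D$ at minimum cost. Its Flow Cover, Effective Capacity and Single Depot inequalities all belong to the Submodular family, whose separation is NP-hard. We introduce the Subspace inequalities. They imply every Submodular inequality, with arbitrary nonnegative arc weights. For unit demands they also imply the multi-commodity flow relaxation of An, Singh and Svensson.

We give a Monte Carlo algorithm that cuts off any point violating a Submodular inequality with weights in $[0,1]$ by more than $\varepsilon D$. It runs in time polynomial in the input size and $1/\varepsilon$. For integer capacities and demands and nonnegative costs, a second Monte Carlo algorithm computes the lower bound of the whole family within a factor $1-\varepsilon$, in time polynomial in the input size, $D$ and $1/\varepsilon$.

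*Keywords:* Facility Location, Submodular inequalities, Flow Cover, separation, non-commutative rank

## 1. Introduction

We are given customers with demands, and facilities with capacities and opening costs. The *Capacitated Facility Location Problem* (CFLP) asks which facilities to open, and how to supply the customers from them, so that the total opening and service cost is minimum.

The main capacity-based cutting planes for the CFLP are the *Submodular* inequalities of Aardal et al. (1995), which go back to Nemhauser and Wolsey (1981) and Wolsey (1989). Their separation is NP-hard. Aardal (1998) separates the *Flow Cover* (FC) subfamily exactly when the capacities are constant and the customer set is given, and uses heuristics in the other cases. Avella et al. (2021) replace the FC inequalities by a weaker family, the *Weak Flow Cover* inequalities, which can be separated by minimum cuts. This works well on large instances, but it may return no cut although an FC inequality is violated.

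A similar difficulty affects the *multi-commodity flow* (MFN) relaxation of An et al. (2017). For metric costs and unit demands its integrality gap is at most $9.0927$ (Kao, 2021), but the algorithms based on it do not solve it. An et al. ask whether it can be separated in polynomial time, and whether some other relaxation yielding a constant factor can be solved in polynomial time.

Like Avella et al. (2021), we replace a hard family by an easier one. Our family, however, is at least as strong as the one it replaces. Let $D$ be the total demand. We prove the following.

- The *Subspace* inequalities define a convex relaxation $\mathcal R$ that does not depend on the costs. It satisfies all Submodular inequalities, for all nonnegative arc weights (Theorem 3). For unit demands, it is contained in the MFN relaxation (Theorem 6).
- Subspace inequalities can be separated with tolerance $\varepsilon$ in time polynomial in the input size, $D$ and $1/\varepsilon$ (Theorem 7).
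- A point violating a Submodular inequality with weights in $[0,1]$ by more than $\varepsilon D$ can be cut off in time polynomial in the input size and $1/\varepsilon$ (Theorem 8). Capacities may vary, and no set of facilities, customers or arcs is preassigned.
- For nonnegative costs, the optimal value over $\mathcal R$ can be computed within a factor $1-\varepsilon$ in time polynomial in the input size, $D$ and $1/\varepsilon$ (Theorem 9).

The algorithms are randomized, and their answer may be wrong with an exponentially small probability. The cut they return need not be a Submodular inequality. To our knowledge, no such guarantees were known for the Submodular family or for the MFN bound.

Several ingredients are known. Matchings are encoded by generic matrices as in Edmonds (1967). For fixed arc weights, our inequalities have the form of those defining Brascamp–Lieb polytopes (Bennett et al., 2008). Garg et al. (2018) reduced the separation of the latter to non-commutative rank, and we adapt their reduction; see also Franks et al. (2023) and Hirai (2026). Hirai (2019) studies weighted non-commutative rank through degrees of determinants. These works treat a given system of subspaces or matrices. In our problem the system depends on arc weights that must themselves be found. The key point is that, once we optimize over all subspaces, the right-hand side becomes a *convex* function of the arc weights (Theorem 5).

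In §2 we state the model and recall the known inequalities. In §3 we define the Subspace inequalities, compare them with the known ones and separate them. In §4 we compute the resulting lower bound.

## 2. Problem formulation and known valid inequalities

### 2.1. Mathematical formulation

Let $I$ be a set of $m$ facilities and $J$ a set of $n$ customers. The capacities $C_i$ and the demands $D_j$ are positive integers, and $D=\sum_j D_j\le\sum_i C_i$. Without loss of generality, $C_i\le D$. The opening costs $F_i$ and the unit service costs $Q_{ij}$ are nonnegative rationals. Variable $y_i$ indicates whether $i$ is open, and $f_{ij}$ is the amount sent from $i$ to $j$.

$$\mathrm{M(CFLP)}\qquad \min\ F\cdot y+Q\cdot f$$

$$\sum_{i\in I}f_{ij}=D_j\qquad j\in J \tag{1}$$

$$\sum_{j\in J}f_{ij}\le C_iy_i\qquad i\in I \tag{2}$$

$$y\in\{0,1\}^I,\qquad f\ge 0.$$

We write conv(CFLP) for the convex hull of the feasible points, and $f(S,K)=\sum_{i\in S}\sum_{j\in K}f_{ij}$.

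### 2.2. Known valid inequalities

Given arc weights $w\in\mathbb R_+^{I\times J}$ and $O\subseteq I$, let $\phi_w(O)$ be the maximum of $w\cdot f$ over all $f\ge0$ that use only facilities in $O$, respect their capacities, and send at most $D_j$ to each customer $j$. Let $\rho_i(S)=\phi_w(S\cup\{i\})-\phi_w(S)$. For $S\subseteq T\subseteq I$, the *Submodular inequality* associated with $(w,S,T)$ is

$$w\cdot f\le\phi_w(S)-\sum_{i\in S}\rho_i(T\setminus\{i\})(1-y_i)+\sum_{i\in T\setminus S}\rho_i(S)y_i+\sum_{i\notin T}\rho_i(\emptyset)y_i. \tag{3}$$

The choices $T=I$ and $T=S$ give the two forms of Nemhauser and Wolsey (1981). The family of Aardal et al. (1995) has $T=S$ and binary $w$ supported on arcs leaving $S$. It includes the Effective Capacity and Single Depot inequalities. With $w\equiv1$ and $T=I$, inequalities (3) imply the knapsack cover inequalities of Carr et al. (2000).

Let $w$ be the incidence vector of $S\times K$, let $T=S$, and suppose that $\lambda=\sum_{i\in S}C_i-\sum_{j\in K}D_j>0$. Then (3) is the FC inequality

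$$f(S,K)+\sum_{i\in S}(C_i-\lambda)^+(1-y_i)\le\sum_{j\in K}D_j. \tag{4}$$

If one insists on returning an FC inequality, neither constant capacities nor an inverse polynomial tolerance make separation easy.

**Theorem 1.** *It is NP-hard to decide whether a point of the linear relaxation of* M(CFLP) *violates an FC inequality. This holds even if $m=n$, all capacities are $n$, all demands are $n-1$, and every positive violation is at least $n^{-3}$.*

*Proof.* Let $(a_{ij})$ be the adjacency matrix of a graph with $n\ge4$ nodes, and let $e(S)$ count the edges leaving $S$. The unweighted uniform sparsest cut problem is NP-hard (Bonsma et al., 2012). Hence it is NP-hard to decide, for $\theta\in(0,1]$ with denominator at most $n^2$, whether $e(S)<\theta|S|(n-|S|)$ for some $S$.

Identify $I$ and $J$ with the nodes. Set $y_i=1-1/n$ and $f_{ij}=(1+a_{ij}-\theta)/n$ for $i\ne j$. Set $f_{ii}=n-1-\sum_{j\ne i}f_{ij}\ge n-3$. Then (1) and (2) hold with equality.

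Inequality (4) can be violated only if $0<\lambda<n$. Since $\lambda=n(|S|-|K|)+|K|$, this forces $|S|=|K|=\lambda$, and (4) becomes

$$f(S,J\setminus K)\ge\lambda(n-\lambda)/n.$$

If $S\ne K$, the left-hand side is at least $n-3\ge n/4$, so the inequality holds. If $S=K$, its violation is $(\theta\lambda(n-\lambda)-e(S))/n$. □

Finally, we recall the MFN relaxation, which is defined for unit demands. A *partial assignment* is a vector $g\in\{0,1\}^{I\times J}$ that assigns each customer at most once and satisfies $g_i:=\sum_jg_{ij}\le C_i$. Let $K$ be its set of unassigned customers. Consider the network with

- arcs $(j,i)$ of capacity $f_{ij}$ and arcs $(i,j)$ of capacity $g_{ij}$, for $i\in I$, $j\in J$;
- arcs $(i,i')$ of capacity $(C_i-g_i)y_i$, for $i\in I$;
- arcs $(i',j')$ of capacity $y_i$, for $i\in I$, $j\in K$.

A point $(y,f)$ with entries in $[0,1]$ is in the MFN relaxation if, for every $g$, all $j\in K$ can simultaneously send one unit of their own commodity from $j$ to $j'$. Allowing fractional $g$ gives the same set (An et al., 2017, Lemma 2.3).

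## 3. Subspace inequalities

We first represent each facility by a vector space. Split customer $j$ into $D_j$ *units* and facility $i$ into $C_i$ *slots*. Let $\omega_{us}$ be an integer weight for each unit $u$ and slot $s$, and let $N\ge1$ be an upper bound on these weights. Integer arc weights $w$ are the special case in which $\omega_{us}=w_{ij}$ for all units $u$ of $j$ and slots $s$ of $i$.

Take independent indeterminates $\gamma_{us}$, the field $\mathbb K=\mathbb F_2(\gamma)$, and one more indeterminate $t$. Facility $i$ is given the $D\times C_i$ matrix

$$A_i=(\gamma_{us}t^{\omega_{us}}),$$

with a row for each unit and a column for each slot of $i$.

For a matrix $X=\sum_lX_lt^l$ of Laurent polynomials of degree at most $N$, define the block Hankel matrix

$$H(X)=(X_{a+b-1})_{a,b=1,\dots,N}.$$

Each column of $X$ gives $N$ columns of $H(X)$. Let $V_i\subseteq\mathbb K^{DN}$ be the column space of $H(A_i)$, and let $V_O=\sum_{i\in O}V_i$. For a subspace $W\subseteq\mathbb K^{DN}$, put

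$$r_i(W)=\dim(V_i+W)-\dim W=\dim V_i-\dim(V_i\cap W).$$

The *Subspace inequality* associated with $w\in\mathbb Z_+^{I\times J}$ and $W$ is

$$w\cdot f\le\dim W+\sum_{i\in I}r_i(W)\,y_i. \tag{5}$$

One can view $W$ as a fictitious facility that is always open, and $r_i(W)$ as the marginal value of $i$ in its presence. For $y\in[0,1]^I$, the best right-hand side is

$$\Theta(y,\omega)=\min_W\Big\{\dim W+\sum_{i\in I}r_i(W)y_i\Big\}. \tag{6}$$

Replacing $W$ by $W\cap V_I$ shows that $\Theta$ does not depend on $N$. By construction, it depends only on the positive part of $\omega$. We denote by $\mathcal R$ the set of points with $y\in[0,1]^I$ and $f\ge0$ that satisfy (1) and all inequalities (5).

### 3.1. Validity and relation with the Submodular inequalities

Let $\mu(X)$ be the largest degree in $t$ of a minor of $X$, where the empty minor has degree $0$. A rational function of $t$ is *proper* if its degree is at most $0$, and a matrix is proper if all its entries are. The next lemma is the classical formula for the McMillan degree (Kailath, 1980).

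**Lemma 1.** *Over any field, $\operatorname{rank}H(X)=\mu(X)$.*

*Proof.* Let $X$ be $r\times c$, and let $\mathcal O$ be the discrete valuation ring of proper functions. Modulo $\mathcal O^r$, a vector is determined by the coefficients of $t,t^2,\dots$ in its expansion at infinity. The columns of $H(X)$ list these coefficients for the columns of $X,X/t,\dots,X/t^{N-1}$. Since $X/t^N$ is proper,

$$\operatorname{rank}H(X)=\dim\,(X\mathcal O^c+\mathcal O^r)/\mathcal O^r .$$

Multiplying $X$ on either side by a matrix invertible over $\mathcal O$ preserves this dimension. By the Cauchy–Binet formula, it also preserves $\mu(X)$. Such multiplications bring $X$ to its Smith form, a diagonal matrix whose nonzero entries are powers $t^{a_l}$. For this matrix both numbers equal $\sum_la_l^+$. □

**Lemma 2.** *The Hankel columns of a set $Z$ of slots span a space whose dimension is the maximum weight of a matching between the units and $Z$. In particular, $\dim V_O=\phi_w(O)$ for $w\in\mathbb Z_+^{I\times J}$.*

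*Proof.* A minor is a sum over the perfect matchings between its rows and its columns. Different matchings give different monomials in $\gamma$, so nothing cancels, and the degree of each term is the weight of its matching. Now apply Lemma 1. The last statement follows from the integrality of the transportation problem. □

**Theorem 2.** *Subspace inequalities are valid for* conv(CFLP).

*Proof.* If a feasible solution opens the set $O$, then

$$w\cdot f\le\phi_w(O)=\dim V_O\le\dim(W+V_O)\le\dim W+\sum_{i\in O}r_i(W).\qquad\square$$

**Theorem 3.** *Every point of $\mathcal R$ satisfies all Submodular inequalities (3).*

*Proof.* By scaling and continuity, we may assume that $w$ is integer. Take

$$W=V_S\cap\bigcap_{i\in S}V_{T\setminus\{i\}}.$$

This is the kernel of the natural map $V_S\to\bigoplus_{i\in S}V_T/V_{T\setminus\{i\}}$. For $i\in S$, the space $V_i$ maps onto the $i$-th summand and to zero in the others. Hence the map is onto, and Lemma 2 gives

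$$\dim W=\phi_w(S)-\sum_{i\in S}\rho_i(T\setminus\{i\}).$$

The coefficients are as follows.

- If $i\in S$, then $V_i\cap W=V_i\cap V_{T\setminus\{i\}}$, so $r_i(W)=\rho_i(T\setminus\{i\})$.
- If $i\in T\setminus S$, then $V_i\cap W=V_i\cap V_S$, so $r_i(W)=\rho_i(S)$.
- If $i\notin T$, then $r_i(W)\le\dim V_i=\rho_i(\emptyset)$.

Thus (5) implies (3). □

Taking $S=T=\emptyset$ shows that $\mathcal R$ also satisfies (2) and the bounds $f_{ij}\le D_jy_i$.

### 3.2. Convexity in the arc weights

We now turn the minimum (6) into a maximum. The *non-commutative rank* of a linear space $\mathcal B$ of matrices is

$$\operatorname{ncrk}\mathcal B=\min_Y\{\operatorname{codim}Y+\dim\mathcal BY\}.$$

Here $Y$ ranges over the subspaces of the domain, and $\mathcal BY$ is the span of all images of $Y$. The $\ell$-th *blow-up* of $\mathcal B$ is its tensor product with the space of all $\ell\times\ell$ matrices. Considering the subspaces $Y\otimes\mathbb F^\ell$, where $\mathbb F$ is the field, shows that every matrix in the blow-up has rank at most $\ell\operatorname{ncrk}\mathcal B$. We use the following converse, which applies to rectangular matrices after padding with zeros.

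**Theorem 4** (Ivanyos et al., 2018, Theorem 1.5). *Let $\mathcal B$ be a space of $\nu\times\nu$ matrices, given by a basis, over a field whose size exceeds a fixed polynomial in $\nu$. Let $r=\operatorname{ncrk}\mathcal B$. For some $\ell\le r+1$, the $\ell$-th blow-up contains a matrix of rank $\ell r$. Such a matrix and a minimizing $Y$ can be found deterministically with $\nu^{O(1)}$ field operations.*

Let $y\in[0,1]^I$ be rational. For each $k\ge1$ such that $ky$ is integer, let $G_i$ be a $k\times ky_i$ matrix of new indeterminates, and put

$$X_k(y)=[\,A_1\otimes G_1\ \ \cdots\ \ A_m\otimes G_m\,].$$

Each term of a minor of $X_k(y)$ is a monomial in the entries of the $G_i$, multiplied by $\gamma^\alpha t^{\omega\cdot\alpha}$. The exponent vectors $\alpha$ that survive after collecting terms do not depend on $\omega$. Let $P(y)$ be the closed convex hull of the vectors $\alpha/k$, over all $k$ and all minors.

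Each unit has $k$ rows in $X_k(y)$. Therefore $p=\alpha/k$ satisfies

$$p\ge0,\qquad\sum_sp_{us}\le1\quad\text{for every unit }u, \tag{7}$$

with equality for all units if the minor has order $Dk$. When dealing with arc weights, we add up the entries of $p$ that belong to each arc $(i,j)$ and regard $p$ as a vector in $\mathbb R^{I\times J}_+$.

**Theorem 5.** *For rational $y\in[0,1]^I$ and integer $\omega$,*

$$\Theta(y,\omega)=\max_k\frac{\mu(X_k(y))}{k}=\max_{p\in P(y)}\omega\cdot p. \tag{8}$$

*In particular, $\Theta(y,\cdot)$ extends to a convex, nondecreasing function of real weights.*

*Proof.* Let $q$ be a common denominator of $y$. Let $\mathcal B$ be the space of the matrices

$$[\,H(A_1)\otimes G_1\ \ \cdots\ \ H(A_m)\otimes G_m\,],\qquad G_i\in\mathbb K^{q\times qy_i}.$$

For every $Y$, the space $\mathcal BY\subseteq\mathbb K^{DN}\otimes\mathbb K^q$ is invariant under all linear maps acting on the second factor. Hence it equals $W\otimes\mathbb K^q$ for some $W$.

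Conversely, given $W$, the largest $Y$ with $\mathcal BY\subseteq W\otimes\mathbb K^q$ is

$$\bigoplus_{i\in I}H(A_i)^{-1}(W)\otimes\mathbb K^{qy_i}.$$

To see this, let one $G_i$ have a single nonzero entry and let the others be zero. The codimension of this space is $\sum_iqy_ir_i(W)$. Consequently

$$\operatorname{ncrk}\mathcal B=q\,\Theta(y,\omega), \tag{9}$$

and a minimizing $Y$ yields a minimizing $W$. This part of the argument holds over any field.

Now take $q$ to be the least common denominator. Up to the order of rows and columns, $H(X_{q\ell}(y))$ is the generic matrix of the $\ell$-th blow-up of $\mathcal B$. Since $\mathbb K$ is infinite, Lemma 1 shows that the maximum rank in that blow-up is $\mu(X_{q\ell}(y))$. Theorem 4 and (9) give the first equality in (8). The second one holds because the degree of a minor is the largest value of $\omega\cdot\alpha$ over its terms. □

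### 3.3. Relation with the multi-commodity flow relaxation

**Theorem 6.** *For unit demands, $\mathcal R$ is contained in the MFN relaxation.*

*Proof.* Let $(y,f)\in\mathcal R$, and fix a partial assignment $g$. Give nonnegative lengths $a_{ij},b_{ij},c_i,d_{ij}$ to the arcs $(j,i),(i,j),(i,i'),(i',j')$, respectively. Let $z_j$ be the distance from $j$ to $j'$, and put $\kappa_i=c_i(C_i-g_i)+\sum_{j\in K}d_{ij}$. By linear programming duality, it suffices to prove that

$$a\cdot f+b\cdot g+\sum_{i\in I}\kappa_iy_i\ge\sum_{j\in K}z_j. \tag{10}$$

By scaling and continuity, we may assume that the lengths are integer.

Let $M$ be a sufficiently large integer and let $w_{ij}=M-a_{ij}$. We reserve a distinct slot $s(j)$ for each customer $j$.

- If $g$ assigns $j$ to facility $i(j)$, then $s(j)$ is a slot of $i(j)$. We raise the weight of the pair $(j,s(j))$ to $M+b_{i(j)j}$. Let $\omega\ge w$ be the resulting weights, and let the spaces $V_i$ refer to $\omega$.
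- If $j\in K$, then $s(j)$ is an artificial slot that only $j$ can use. Its column has the entry $t^{M-z_j}$ in row $j$ and zeros elsewhere. The proof of Lemma 2 also covers such columns.

Let $W$ be the span of the Hankel columns of the reserved slots. The *reference matching* $j\mapsto s(j)$ has weight

$$\nu=Mn+b\cdot g-\sum_{j\in K}z_j.$$

Fix $i$, and take a maximum weight matching that uses only reserved slots and slots of $i$. Since $M$ is large, it covers all customers. It therefore differs from the reference matching by disjoint sequences $j_1,\dots,j_h$ of the following form. Each $j_l$ with $l<h$ moves to $s(j_{l+1})$. The last customer moves either to $s(j_1)$, closing a cycle, or to an unreserved slot of $i$, ending a path.

A customer of $K$ can occur only as the first customer of a path. A customer $j\notin K$ that moves to a slot of a facility $\hat\imath$ loses weight $b_{i(j)j}+a_{\hat\imath j}\ge0$. Hence only paths with $j_1\in K$ can gain weight. The gain of such a path is $z_{j_1}$ minus the length of the walk

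$$j_1,\ i(j_2),\ j_2,\ \dots,\ i(j_h),\ j_h,\ i.$$

Continuing this walk through $i'$ to $j_1'$ shows that the gain is at most $c_i+d_{ij_1}$. There are at most $C_i-g_i$ paths, and their first customers are distinct. So the total gain is at most $\kappa_i$. If only reserved slots are available, there are no paths and no gain.

By Lemma 2, $\dim W=\nu$ and $r_i(W)\le\kappa_i$. For any rational $y'\in[0,1]^I$ with $y'\ge y$, the monotonicity in Theorem 5 gives

$$Mn-a\cdot f=w\cdot f\le\Theta(y,w)\le\Theta(y',w)\le\Theta(y',\omega)\le\nu+\sum_i\kappa_iy_i'.$$

Letting $y'$ tend to $y$ proves (10). □

### 3.4. Separation algorithm for the Subspace inequalities

To compute with the spaces $V_i$, we replace the $\gamma_{us}$ by independent uniform elements of a finite field $\mathbb F$ of characteristic two. Given $q$ and $N$, call $(y,w)$ a *grid pair* if $y\in[0,1]^I$, $qy$ is integer and $w\in\{0,\dots,N\}^{I\times J}$. Call the substitution *good* if the minimum (6), taken over $\mathbb F$, equals $\Theta(y,w)$ for every grid pair.

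**Lemma 3.** *For $\delta\in(0,1)$, one can choose $\log|\mathbb F|$ polynomial in $m$, $n$ and $\log(qND/\delta)$ so that the following hold.*

1. *For each grid pair, a minimizer of (6) over $\mathbb F$ can be found in time polynomial in $m,D,q,N$ and $\log(1/\delta)$.*
2. *The substitution is good with probability at least $1-\delta$.*
3. *If it is good, then $\phi_w(O)\le\dim W+\sum_{i\in O}r_i(W)$ for all $O\subseteq I$, all $w\in\{0,\dots,N\}^{I\times J}$ and all subspaces $W$ over $\mathbb F$.*

*Proof.* The first statement follows from (9) and Theorem 4, because the matrices of $\mathcal B$ have at most $mqDN$ rows and columns.

For the second one, fix a grid pair. Substitution cannot increase the rank of the generic matrix of a blow-up. By Theorem 4, it cannot increase the non-commutative rank.

On the other hand, for some $k\le q(qDN+1)$ the matrix $H(X_k(y))$ has a nonzero minor of order $k\Theta(y,w)\le kDN$. Regard this minor as a polynomial in the entries of the $G_i$, and choose a nonzero coefficient. It is a polynomial in $\gamma$ of degree at most $kDN$. By the Schwartz–Zippel lemma, it vanishes with probability at most $kDN/|\mathbb F|$. If it does not vanish and $|\mathbb F|>kDN$, the blow-up over $\mathbb F$ still contains a matrix of rank $k\Theta(y,w)$, so the non-commutative rank does not decrease. A union bound over the $(q+1)^m(N+1)^{mn}$ grid pairs completes the argument.

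Finally, if $y$ is the incidence vector of $O$, the proof of Theorem 2 shows that $\Theta(y,w)\ge\phi_w(O)$. This gives the third statement. □

It remains to find the arc weights. By Theorem 5, the violation $w\cdot f-\Theta(y,w)$ is concave in $w$. We search for a positive value by a perceptron iteration (Novikoff, 1962). Gradients are estimated by finite differences at a random point, as in Lee et al. (2018).

Given $\varepsilon\in(0,1]$, set

$$q=\lceil2mD/\varepsilon\rceil,\qquad B=\lceil16mnD/\varepsilon\rceil,\qquad N=2B^3D.$$

In Algorithm 1, $e_a$ is the unit vector of arc $a$, and $\Theta$ is evaluated over $\mathbb F$. The algorithm stops without a cut if it needs a weight larger than $N$.

**Algorithm 1: Subspace separation**

```
Data:   a point (ȳ, f̄), a tolerance ε, an error probability δ
Result: a violated inequality, or "none"

draw the substitution of Lemma 3 with error probability δ/2;
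ŷ := ⌈qȳ⌉/q;   v := 0;
for round = 1, ..., B² do
    repeat at most ⌈log₂(2B²/δ)⌉ times
        draw ξ uniformly from {1, ..., B}^(I×J);   w := v + ξ;
        for each arc a do
            p⁺_a := Θ(ŷ, w + e_a) − Θ(ŷ, w);
            p⁻_a := Θ(ŷ, w) − Θ(ŷ, w − e_a);
    until ‖p⁺ − p⁻‖₁ ≤ 2mnD/B;
    if w·f̄ > Θ(ŷ, w) then
        return inequality (5) for w and a minimizer W at (ŷ, w);
    Δ := ⌊B(f̄ − p⁺)⌋;
    v := max(v + Δ, 0);
return "none"
```

We call $(y,f)$ *$\varepsilon$-feasible* if $w\cdot f\le\Theta(y,w)+\varepsilon\|w\|_\infty$ for all $w\in\mathbb Z_+^{I\times J}$. By the proof of Theorem 3, such a point violates no Submodular inequality with weights in $[0,1]$ by more than $\varepsilon$.

**Theorem 7.** *Let $(\bar y,\bar f)$ be rational, with $\bar y\in[0,1]^I$, $\bar f\ge0$ and $\bar f(I,J)\le D$. Algorithm 1 runs in time polynomial in the input size, $D$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, one of the following holds:*

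- *it returns an inequality that is valid for* conv(CFLP) *and violated by $(\bar y,\bar f)$;*
- *it returns "none", and $(\bar y,\bar f)$ is $\varepsilon$-feasible.*

*Proof.* The running time follows from Lemma 3. Assume that the substitution is good. A returned inequality is valid by Lemma 3. It is violated by $(\hat y,\bar f)$, and hence by $(\bar y,\bar f)$, because $\bar y\le\hat y$ and $r_i(W)\ge0$.

By (7) and (8), $0\le p_a^-\le p_a^+\le D$. So each entry of $v$ grows by at most $BD$ per round, and no weight exceeds $N$.

Fix all entries of $\xi$ except $\xi_a$. The sum of $p_a^+-p_a^-$ over the $B$ values of $\xi_a$ telescopes and is at most $D$. Thus the expectation of $\|p^+-p^-\|_1$ is at most $mnD/B$. By Markov's inequality, each draw passes the test with probability at least $1/2$. With probability at least $1-\delta/2$, all inner loops end with a successful draw, and we assume that they do.

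Suppose that the algorithm returns "none" although $w^\circ\cdot\bar f>\Theta(\bar y,w^\circ)+\varepsilon\|w^\circ\|_\infty$ for some $w^\circ$. For these weights, $r_i(W)\le\dim V_i\le D\|w^\circ\|_\infty$. Replacing $\bar y$ by $\hat y$ therefore increases $\Theta$ by at most $\varepsilon\|w^\circ\|_\infty/2$. With $w^*=w^\circ/\|w^\circ\|_\infty$, Theorem 5 gives

$$w^*\cdot(\bar f-p)\ge\varepsilon/2\qquad\text{for all }p\in P(\hat y). \tag{11}$$

Consider one round, and let $p\in P(\hat y)$ attain the maximum in (8) for the current $w$. Then $p^-\le p\le p^+$. Hence

$$\Delta=B(\bar f-p)-\eta,\qquad\eta\ge0,\qquad\|\eta\|_1\le2mnD+mn\le3mnD.$$

By (11),

$$w^*\cdot\Delta\ge B\varepsilon/2-3mnD\ge5mnD.$$

No cut is returned in this round, so $w\cdot(\bar f-p)\le0$. Since $v=w-\xi\ge0$,

$$v\cdot\Delta\le Bv\cdot(\bar f-p)\le B\,\xi\cdot p\le B^2D.$$

Moreover, $\|\Delta\|_2\le2BD+3mnD\le3BD$.

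Setting the negative entries of a vector to zero neither increases its norm nor decreases its product with $w^*$. Thus each round increases $w^*\cdot v$ by at least $5mnD$, and $\|v\|_2^2$ by at most $11B^2D^2$. After $B^2$ rounds,

$$5mnDB^2\le w^*\cdot v\le\sqrt{mn}\,\|v\|_2\le\sqrt{11mn}\,DB^2,$$

which is impossible. □

### 3.5. From small to arbitrary demands

For the Submodular inequalities, the dependence on $D$ disappears when violations are measured relative to the total demand.

**Theorem 8.** *Let $(\bar y,\bar f)$ be a rational point of the linear relaxation of* M(CFLP), *and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm, polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, that does one of the following with probability at least $1-\delta$:*

- *it returns an inequality that is valid for* conv(CFLP) *and violated by $(\bar y,\bar f)$;*
- *it correctly reports that no Submodular inequality with weights in $[0,1]$ is violated by more than $\varepsilon D$.*

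*Proof.* Put

$$\sigma=\frac{\varepsilon D}{2(m+1)(m+n)},\qquad C_i'=\lceil C_i/\sigma\rceil,\qquad D_j'=\lceil D_j/\sigma\rceil.$$

The total demand of the rounded instance is at most $2(m+1)(m+n)/\varepsilon+n$. Let $\phi'_w$ be its transportation function. For weights in $[0,1]$,

$$\phi_w(O)\le\sigma\phi_w'(O)\le\phi_w(O)+(m+n)\sigma.$$

The second inequality follows by removing at most $\sigma$ units of excess flow at each facility and each customer. Hence replacing $\phi_w$ by $\sigma\phi'_w$ changes the right-hand side of (3) by at most $(m+1)(m+n)\sigma=\varepsilon D/2$.

If $(\bar y,\bar f)$ violates (3) by more than $\varepsilon D$, then $(\bar y,\bar f/\sigma)$ violates the corresponding inequality of the rounded instance by more than $\varepsilon D/(2\sigma)\ge1$. We run Algorithm 1 on this point with tolerance $1$. Its analysis does not require the rounded instance to be feasible.

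If it returns $(w,W)$, then Lemma 3 and $\phi_w\le\sigma\phi'_w$ show that

$$w\cdot f\le\sigma\Big(\dim W+\sum_ir_i(W)y_i\Big)$$

is valid for the original instance. This inequality is violated by $(\bar y,\bar f)$. □

## 4. Computing the lower bound

Let $z_{\mathcal R}$ be the minimum of $F\cdot y+Q\cdot f$ over $\mathcal R$, and let $z^*$ be the optimal value of the CFLP. We now obtain a relative guarantee on $z_{\mathcal R}$. The idea is to charge a penalty for unserved demand, and to show that a small deficit can be repaired inside $\mathcal R$.

**Theorem 9.** *Let the costs be nonnegative and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm, polynomial in the input size, $D$, $1/\varepsilon$ and $\log(1/\delta)$, that with probability at least $1-\delta$ returns a number $LB$ such that*

$$(1-\varepsilon)z_{\mathcal R}\le LB\le z_{\mathcal R}\le z^*.$$

*Proof.* *Scaling.* Let $z_0$ be the value of the linear relaxation of M(CFLP). This relaxation is a transportation problem with unit costs $Q_{ij}+F_i/C_i$. It has an optimal solution with $f$ integer and $y_i=\sum_jf_{ij}/C_i$. Rounding $y$ up gives

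$$z_0\le z_{\mathcal R}\le z^*\le Dz_0.$$

If $z_0=0$, we return $0$. Otherwise we scale the costs so that $z_0=L:=\lceil3D/\varepsilon\rceil$. Let $\tilde Q=\lfloor Q\rfloor$, and let $\tilde z$ be the minimum of $F\cdot y+\tilde Q\cdot f$ over $\mathcal R$. Then $z_{\mathcal R}-D\le\tilde z\le z_{\mathcal R}\le DL$. Put

$$M=DL^2,\qquad w_{ij}=(M-\tilde Q_{ij})^+,\qquad\Phi(y)=F\cdot y+MD-\Theta(y,w).$$

By (6), $\Phi$ is the maximum of finitely many rational affine functions. Let $\Phi^*$ be its minimum over $[0,1]^I$. We claim that

$$\tilde z-D\le\Phi^*\le\tilde z. \tag{12}$$

The upper bound holds because every $(y,f)\in\mathcal R$ satisfies $MD-\tilde Q\cdot f\le w\cdot f\le\Theta(y,w)$.

*Repairing the deficit.* Let $y$ be a rational minimizer of $\Phi$, and write $\Theta=\Theta(y,w)$. Build the matrices $A_i$ from the weights $M-\tilde Q_{ij}$, which have the same positive part as $w$. By Theorem 5, some $X_k(y)$ has a minor of degree $k\Theta$. Let $Dk-h$ be its order. All entries have degree at most $M$, so $k\Theta\le M(Dk-h)$. Therefore

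$$\frac hk\le\frac{MD-\Theta}{M}\le\frac{\Phi^*}{M}\le\frac1L.$$

Take an optimal CFLP solution with integer flows, and let $O$ be its open set. The $D$ slots that it uses select a square submatrix $A^*$ of $[A_i]_{i\in O}$ with

$$\deg\det A^*\ge MD-DL\ge M(D-1).$$

The cofactors of $A^*$ have degree at most $M(D-1)$. Hence $(A^*)^{-1}$ is proper.

Append to $X_k(y)$ the unit columns $e_u\otimes e_l$ of the $h$ rows missed by the chosen minor. The resulting matrix $X'$ has a minor of order $Dk$ and degree $k\Theta$. Each new column equals $(A^*\otimes e_l)(A^*)^{-1}e_u$. It is thus a combination, with proper coefficients, of columns of the matrices $A_i\otimes e_l$ with $i\in O$.

Set $y_i'=\min\{1,y_i+h/k\}$ for $i\in O$, and $y'_i=y_i$ otherwise. Choose $k\times ky_i'$ matrices $G_i'$, not involving $t$, whose column spaces contain the columns of $G_i$ and, for $i\in O$, the at most $h$ vectors $e_l$ above. Then $X'$ is the product of $[A_i\otimes G_i']_{i\in I}$ and a proper matrix. By Cauchy–Binet, $[A_i\otimes G_i']_{i\in I}$ has a minor of order $Dk$ and degree at least $k\Theta$. The same holds for $X_k(y')$, since substituting the $G_i'$ for indeterminates cannot raise a degree.

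A term of highest degree in this minor gives a vector $f\in P(y')$ with $MD-\tilde Q\cdot f\ge\Theta$. It satisfies (1) by the equality case of (7), and $(y',f)\in\mathcal R$ by (8). Hence

$$\tilde z\le F\cdot y'+\tilde Q\cdot f\le\Phi^*+\frac hk\sum_{i\in O}F_i\le\Phi^*+D.$$

This proves (12).

*Minimizing $\Phi$.* We have $0\le r_i(W)\le DM$. If $F_i\ge DM$, setting $y_i=0$ never increases $\Phi$. So we may replace each $F_i$ by $\min\{F_i,DM\}$ without changing $\Phi^*$.

Apply Lemma 3 with $N=M$ and $q=2mM$, and assume that the substitution is good. For a grid point $\hat y$, we obtain $\Phi(\hat y)$ and a minimizer $W$ over $\mathbb F$. The vector $g=(F_i-r_i(W))_{i\in I}$ satisfies $\|g\|_\infty\le DM$ and

$$\Phi(y)\ge\Phi(\hat y)+g\cdot(y-\hat y) \tag{13}$$

at every grid point $y$.

Start from $y^1=0$ and perform $q^2$ steps. In step $\tau$, round $y^\tau$ to a nearest grid point $\hat y^\tau$, compute $g^\tau$ there, and let $y^{\tau+1}$ be the projection of $y^\tau-g^\tau/(DMq)$ onto $[0,1]^I$. For any $y^\circ\in[0,1]^I$, expanding $\|y^{\tau+1}-y^\circ\|_2^2$ and summing gives the usual subgradient estimate

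$$\frac1{q^2}\sum_\tau g^\tau\cdot(y^\tau-y^\circ)\le\frac{mDM}{q}=\frac D2.$$

Choose $y^\circ$ to be a grid point nearest to a minimizer of $\Phi$. Then $\Phi(y^\circ)\le\Phi^*+D/4$. Likewise, $|g^\tau\cdot(\hat y^\tau-y^\tau)|\le D/4$. By (13), the best value $\hat\Phi=\min_\tau\Phi(\hat y^\tau)$ lies between $\Phi^*$ and $\Phi^*+D$.

We return $LB=\hat\Phi-D$, converted back to the original cost units. In the scaled units, (12) gives $z_{\mathcal R}-3D\le LB\le z_{\mathcal R}$, and $3D\le\varepsilon L\le\varepsilon z_{\mathcal R}$. □

**Corollary 1.** *With probability at least $1-\delta$, the bound of Theorem 9 is at least $1-\varepsilon$ times the value of the linear relaxation strengthened by all Submodular inequalities. For unit demands, this remains true when all MFN constraints are added, and the running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. If the demands are unit and the service costs are metric, then $z^*\le9.0927\,z_{\mathcal R}$.*

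*Proof.* The first two statements follow from Theorems 3, 6 and 9, since $D=n$ for unit demands. For metric costs, Kao (2021, Theorem 4) rounds any point of the MFN relaxation to an integer solution costing at most $(10+\sqrt{67})/2<9.0927$ times as much. By Theorem 6, this applies to every point of $\mathcal R$. □

## 5. Conclusions

We have shown that the NP-hardness of separating the Submodular inequalities does not prevent one from obtaining their strength, up to an inverse polynomial tolerance. Replacing sets of facilities by subspaces gives a family that implies all of them and, for unit demands, the MFN relaxation. In this family the best subspace is found by a non-commutative rank computation, and the search for the arc weights is a concave problem.

The running times are polynomials of high degree, and we report no computational experiments. Our results do not cover the Residual Capacity, Combinatorial or Lot-sizing inequalities. We leave open whether the dependence on $1/\varepsilon$ can be made logarithmic, whether randomness can be removed, and whether Theorem 9 holds without the dependence on $D$.
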